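# A sharp high-dimensional lower bound for stable SOR-like methods with arbitrary matrix parameters and auxiliary variables

Claude

*Autonomous unpublished manuscript*

*MSC:* 65F10, 65H10, 65Y20

*Keywords:* Absolute value equations; SOR-like method; Optimal parameters; Lower bounds; Depth separation

**Abstract.** For the absolute value equation $Ax-|x|=b$ with $\nu=\|A^{-1}\|<1$, the error after $k$ Picard steps is at most $\nu^k$ times the initial error. SOR-like methods try to improve on this with auxiliary variables and relaxation parameters. We allow any number of auxiliary variables, vectors of any length inside the absolute value, and arbitrary coefficient matrices. These may depend on $A$ and on the step, but not on $b$ or the iterates. For an explicit symmetric matrix of each order $n\ge2$, every such method with $k$ successive absolute value evaluations and stability constant $\Gamma$ has worst-case error ratio at least $\nu^k-C_\nu k^2\Gamma^3n^{-1/16}$. Some restriction on $\Gamma$ is necessary. We deduce that, for large $n$, no reformulation with uniformly bounded input and output maps lowers the contraction constant by a fixed amount. We also obtain the optimal high-dimensional convergence factor of stable methods for symmetric matrices with given spectral bounds, and a separation between any two consecutive depths of neural networks with unlimited width and bounded spectral norms.

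## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and the absolute value taken componentwise. The modulus transformation links it to linear complementarity problems, and hence to linear and quadratic programming [3,15]. We assume throughout that $\nu=\|A^{-1}\|<1$.

The generalized Newton method [14] needs a new matrix at each step. Many other methods use only matrices that can be prepared from $A$ in advance. The simplest is the Picard iteration [20],

$$x^{(j+1)}=A^{-1}(|x^{(j)}|+b), \tag{1.2}$$

which satisfies $\|x^{(k)}-x^*\|\le\nu^k\|x^{(0)}-x^*\|$. Ke and Ma [12] introduced the variable $y=|x|$ and relaxed the enlarged system. This gives the SOR-like method

$$x^{(j+1)}=(1-\omega)x^{(j)}+\omega A^{-1}(y^{(j)}+b),\qquad y^{(j+1)}=(1-\omega)y^{(j)}+\omega|x^{(j+1)}|. \tag{1.3}$$

They left the optimal choice of the parameter open, and it was taken up in [6,11,13]. Inner splittings and matrix parameters appear in [3,21,24]. Each of these works analyses one particular family. Behind them lies a wider question: how much can auxiliary variables and well-chosen parameters gain at all?

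The classical lower bounds for iterative methods [16,18] do not answer it. They hide the operator behind an oracle, whereas here $A$ is known and any amount of work on it is allowed beforehand. A linear system would then be solved at once. In fact, the recent theorem of Brunck et al. [5] implies that two successive absolute value evaluations, on sufficiently long vectors, solve (1.1) exactly. A lower bound must therefore restrict something. We restrict only the size of the coefficients and the amplification of perturbations, measured by a stability constant $\Gamma$. For (1.2), and for (1.3) under the convergence condition of [12], $\Gamma$ is independent of $n$ and $k$.

In this paper we call one evaluation of $|\cdot|$, on a vector of any length, a *round*. Let $A$ be $\nu^{-1}$ times the discrete Hartley matrix. We prove that every $k$-round method whose coefficients do not depend on $b$ or the iterates has worst-case error ratio at least

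$$\nu^k-C_\nu k^2\Gamma^3n^{-1/16}.$$

For large $n$ this matches the Picard bound, including its leading constant, even if $\Gamma$ grows like a small power of $n$. The result does not cover coefficients computed from the iterates. A componentwise sweep that uses each new absolute value immediately counts as $n$ rounds.

A $k$-round method is also a neural network with $k$ hidden layers. Known depth separations include those between depths two and three for bounded width [9] or bounded weights [19], and those at large depth for rapidly oscillating functions [22]. For networks of polynomial size, separations at higher constant depths meet barriers from circuit complexity [23]. Our bound separates every depth from the next, for vector-valued Lipschitz maps and unlimited width, provided the product of the spectral norms is at most $n^{1/48}$.

The proof borrows ideas from quantum query complexity. Alternating products of sign matrices and an orthogonal matrix with small entries occur in the Forrelation problem [1]. Girish et al. [10] used them to separate $r$ from $r-1$ rounds of parallel queries. Measuring progress by subspaces follows the hybrid and recording arguments [4,25], and Lemma 2.4 is an uncertainty principle in the spirit of [8]. These results do not apply directly, because the signs inside our methods are arbitrary functions of the data rather than queries. Lemmas 2.1–2.4 deal with this difficulty.

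Section 2 contains notation and these four lemmas. Section 3 defines the class of methods and proves the lower bound and its corollaries. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\circ$ for the componentwise product. For random scalars, vectors or matrices, put

$$\langle F,F'\rangle=\mathbb E\operatorname{tr}(F^\top F'),\qquad |||F|||=\langle F,F\rangle^{1/2}.$$

**Proposition 2.1** [15]. *If $\|A^{-1}\|<1$, then (1.1) has exactly one solution $x^*$ for each $b$.*

We need some elementary analysis on the cube; see [17]. Let $d$ be uniform on $\{-1,1\}^n$. Every function of $d$ is a unique combination of the orthonormal monomials $d_S=\prod_{i\in S}d_i$, and its degree is the largest $|S|$ that occurs. Let $P_a$ be the orthogonal projection onto the functions of degree at most $a^2$.

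Let $d^{[i]}$ be $d$ with its $i$th sign reversed, and let

$$\partial_iF(d)=\tfrac12\big(F(d)-F(d^{[i]})\big)$$

be the part of $F$ that is odd in $d_i$. The operator $\mathcal N=\sum_i\partial_i$ multiplies $d_S$ by $|S|$. Put

$$|\nabla F|^2=\sum_i\|\partial_iF\|^2,\qquad \mathcal E(F)=\mathbb E|\nabla F|^2=\langle F,\mathcal NF\rangle .$$

If $u,f,h$ are scalar functions and $u$ is odd in $d_i$, then splitting $f$ and $h$ into even and odd parts gives

$$\mathbb E[ufh]=\mathbb E[u(h\,\partial_if+f\,\partial_ih)]. \tag{2.1}$$

A scalar function $\sigma$ is called *$L$-smooth* if, at every point of the cube,

$$|\sigma|\le1,\qquad \sum_i(\partial_i\sigma)^2\le L^2,\qquad \sum_{i\ne l}(\partial_i\partial_l\sigma)^2\le L^4 .$$

A *$p$-noise* is a vector $\xi$ of independent signs, each equal to $-1$ with probability $p$. Write $\mathcal T_pF(d)=\mathbb E_\xi F(d\circ\xi)$.

**Lemma 2.1.** *If $|\sigma|\le1$ and $0<q<1/2$, then $\mathcal T_q\sigma$ is $(2q)^{-1/2}$-smooth.*

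**Proof.** Put $\psi(1)=\frac{1-2q}{2(1-q)}$ and $\psi(-1)=-\frac{1-2q}{2q}$. For a $q$-noise $\xi$ and $i\ne l$,

$$\partial_i\mathcal T_q\sigma(d)=\mathbb E_\xi[\sigma(d\circ\xi)\psi(\xi_i)],\qquad \partial_i\partial_l\mathcal T_q\sigma(d)=\mathbb E_\xi[\sigma(d\circ\xi)\psi(\xi_i)\psi(\xi_l)].$$

The variables $\psi(\xi_i)$ are independent, with mean zero and variance $v=\frac{(1-2q)^2}{4q(1-q)}\le\frac1{4q}$. By Bessel's inequality, the two sums in the definition of smoothness are at most $v$ and $2v^2$. □

The next lemma extracts an independent noise from each term of a chain of accumulated noises.

**Lemma 2.2.** *Let $0<p\le1/2$ and $q=p^2/(2k)$. Let $\xi_1,\dots,\xi_k$ be independent $p$-noises and $\zeta_j=\xi_j\circ\cdots\circ\xi_k$. Then $(\zeta_1,\dots,\zeta_k)$ has the same law as $(\zeta_1'\circ\xi_1',\dots,\zeta_k'\circ\xi_k')$, where the $\xi'_j$ are independent $q$-noises and $(\zeta'_1,\dots,\zeta'_k)$ is a family of random sign vectors independent of them.*

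**Proof.** Different coordinates are independent, so we may take $n=1$. Let $\pi$ be the probability mass function of $(\zeta_1,\dots,\zeta_k)$, and let the operator $F_j$ reverse the $j$th argument of a function. Reversing $\zeta_j$ changes at most two of the $\xi_i$, so $F_j\pi\le p^{-2}\pi$.

Applying a $q$-noise in position $j$ acts on mass functions by $(1-q)I+qF_j$. The inverse of this operator is $((1-q)I-qF_j)/(1-2q)$. Apply all $k$ inverses to $\pi$ and call the result $\pi'$. Its total mass is one. Expanding the product and bounding every term except the first gives

$$\pi'\ge\Big(\frac{1-q}{1-2q}\Big)^k\Big[2-\Big(1+\frac{q}{(1-q)p^2}\Big)^k\Big]\pi .$$

Since $q\le1/8$, the bracket is at least $2-e^{4/7}>0$. Thus $\pi'$ is a probability mass function, and we take it as the law of $(\zeta'_1,\dots,\zeta'_k)$. □

**Lemma 2.3.** *If $\sigma$ is $L$-smooth and $0\le a<a'$, then for every $F$,*

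$$|||(I-P_{a'})\,\sigma P_aF|||\le\frac{L}{a'-a}\,|||F|||.$$

**Proof.** It suffices to treat scalar functions. Let $s$ be the norm of $Z=(I-P_{a'})\sigma P_a$, and suppose $s>0$. Choose functions $f,h$ of norm one with $Zf=sh$ and $Z^*h=sf$. Then $P_af=f$ and $P_{a'}h=0$, so $\mathcal E(f)\le a^2$ and $\mathcal E(h)\ge a'^2$. Since $\mathcal N$ commutes with both projections,

$$s\big(\mathcal E(h)-\mathcal E(f)\big)=\langle\mathcal Nh,\sigma f\rangle-\langle h,\sigma\mathcal Nf\rangle=\sum_i\mathbb E\big[\sigma(f\,\partial_ih-h\,\partial_if)\big].$$

The function $f\partial_ih-h\partial_if$ is odd in $d_i$, so $\sigma$ may be replaced by $\partial_i\sigma$ in the $i$th term. By the Cauchy–Schwarz inequality, the sum is then at most $L(\mathcal E(h)^{1/2}+\mathcal E(f)^{1/2})$. Hence $s\le L/(\mathcal E(h)^{1/2}-\mathcal E(f)^{1/2})\le L/(a'-a)$. □

Let $\mathcal O$ be the space of functions $X:\{-1,1\}^n\to\mathbb R^n$ whose $i$th component is odd in $d_i$ for every $i$. Its orthogonal complement $\mathcal O^\perp$ consists of the functions whose $i$th component does not depend on $d_i$. The orthogonal projection $\Pi$ onto $\mathcal O$ commutes with every $P_a$.

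**Lemma 2.4.** *Let the entries of $Q\in\mathbb R^{n\times n}$ have modulus at most $\mu$, and let $\sigma$ be $L$-smooth. If $X,Y\in\mathcal O$ have degree at most $a^2$, then*

$$|\langle Y,\sigma QX\rangle|\le\mu\big(1+(a+L)^2\big)\,|||X|||\;|||Y|||.$$

**Proof.** The left side is at most $\mu\sum_{i,l}|\mathbb E[\sigma X_iY_l]|$. The terms with $i=l$ sum to at most $|||X|||\,|||Y|||$.

For $i\ne l$, apply (2.1) in the variable $d_i$ with $u=X_i$. Then apply it in $d_l$, in which both $Y_l$ and $\partial_iY_l$ are odd. This gives

$$\mathbb E[\sigma X_iY_l]=\mathbb E\big[\sigma(\partial_lX_i)(\partial_iY_l)+(\partial_l\sigma)X_i(\partial_iY_l)+(\partial_i\sigma)(\partial_lX_i)Y_l+(\partial_i\partial_l\sigma)X_iY_l\big].$$

At each point of the cube, apply the Cauchy–Schwarz inequality over the pairs $(i,l)$ to each of the four terms. The sum of their moduli is at most

$$(|\nabla X|+L\|X\|)(|\nabla Y|+L\|Y\|).$$

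Since $\mathcal E(X)\le a^2|||X|||^2$, and likewise for $Y$, its expectation is at most $(a+L)^2|||X|||\,|||Y|||$. □

## 3. SOR-like methods with arbitrary matrix parameters

**Method 3.1.** (The general $k$-round method for the AVE (1.1))

Let $k\ge1$. Given $x^{(0)}$ and $b$, form $w^{(0)}=(x^{(0)};A^{-1}b)\in\mathbb R^{2n}$. For $j=1,\dots,k$, compute

$$w^{(j)}=\Phi_j(w^{(j-1)}):=G_jw^{(j-1)}+H_j\,\varphi_j(C_jw^{(j-1)})+h_j, \tag{3.1}$$

and return $x^{(k)}=w^{(k)}\in\mathbb R^n$.

The matrices $G_j,H_j,C_j$ and the vectors $h_j$ have any compatible finite sizes. The map $\varphi_j$ applies a 1-Lipschitz function to each component, possibly a different one to each. The main case is $\varphi_j=|\cdot|$. All these data may depend on $A$ in any way, but not on $x^{(0)}$ or $b$.

The vector $w^{(j)}$ can store all earlier iterates and any auxiliary variables. Linear solves and inner linear iterations cost no rounds, since they can be absorbed into the matrices.

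Call a diagonal matrix $\Sigma$ *admissible* if $\|\Sigma\|\le1$, and put $M_j(\Sigma)=G_j+H_j\Sigma C_j$. For all $u,v$ there is an admissible $\Sigma$ with

$$\Phi_j(u)-\Phi_j(v)=M_j(\Sigma)(u-v). \tag{3.2}$$

**Definition 3.1.** A number $\Gamma\ge1$ is a *stability constant* of Method 3.1 if

$$\|H_j\|\,\|C_j\|\le\Gamma\quad\text{and}\quad\|M_j(\Sigma_j)\cdots M_i(\Sigma_i)\|\le\Gamma$$

for all $1\le i\le j\le k$ and all admissible $\Sigma_i,\dots,\Sigma_j$.

By (3.2), a perturbation made at any stage then grows by at most the factor $\Gamma$. For the Picard iteration with state $(x;A^{-1}b)$, each product has the form $\left(\begin{smallmatrix}P&S\\0&I\end{smallmatrix}\right)$, or is the first block row of such a matrix, with $\|P\|\le1$ and $\|S\|\le1/(1-\nu)$. So $\Gamma=2/(1-\nu)$ is a stability constant.

We now define the test problems. Let $0<\nu<1$, let $Q$ be orthogonal, and put

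$$A=\nu^{-1}Q^\top,\qquad\mu=\max_{i,l}|Q_{il}|,\qquad t=\mu^{1/7},\qquad\kappa=\frac1{\nu(1-\nu)}. \tag{3.3}$$

Let $d$ be uniform on $\{-1,1\}^n$ and let $g$ be an independent standard Gaussian vector. For $0<\delta\le1$, take

$$x^{(0)}=d+\delta g,\qquad b=Ax^{(0)}-\mathbf 1. \tag{3.4}$$

Then $w^{(0)}$ equals $Ex^{(0)}$ plus a constant vector, where $E=(I;I)\in\mathbb R^{2n\times n}$. The AVE becomes

$$x=\Psi(x):=x^{(0)}+\nu Q(|x|-\mathbf 1). \tag{3.5}$$

Put $D=\operatorname{diag}(d)$ and $U=QD$. For small $\delta$, the solution is close to $d+\delta\sum_{m\ge0}\nu^mU^mg$, and $k$ Picard steps reproduce the terms with $m\le k$. We show that the output of any stable $k$-round method is almost orthogonal to the remaining terms. The first step treats products with smooth diagonal factors.

**Lemma 3.1.** *Let Method 3.1 have stability constant $\Gamma$, and assume $44k^2\Gamma^2t\le1$. Let $\Sigma_1(d),\dots,\Sigma_k(d)$ be diagonal matrices with $L$-smooth entries, where $L=\sqrt k/t^2$. Then*

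$$\big|\big\langle M_k(\Sigma_k)\cdots M_1(\Sigma_1)E,\;U^{k+1}\big\rangle\big|\le63k^2\Gamma^3tn .$$

**Proof.** Put $\ell=L/(kt)$, so that $\ell\ge L\ge1$, and put $a_j=j(\ell+1)$. For $0\le j\le k$, define a space of $\mathbb R^n$-valued functions of $d$ by

$$\mathcal V_j=\{f:\ U^jf\in\mathcal O^\perp\text{ and }\deg(U^jf)\le a_j^2\}.$$

We claim that, for $1\le j\le k$ and every $L$-smooth $\sigma$,

$$\operatorname{dist}(\sigma f,\mathcal V_j)\le\lambda\,|||f|||\quad\text{for all }f\in\mathcal V_{j-1},\qquad\text{where }\lambda=11kt. \tag{3.6}$$

Indeed, $X=DU^{j-1}f$ lies in $\mathcal O$, has degree at most $(a_{j-1}+1)^2$, and has the same norm as $f$. Multiplication by $U^j$ is an isometry and sends $\sigma f$ to $\sigma QX$. Hence

$$\operatorname{dist}(\sigma f,\mathcal V_j)\le|||(I-P_{a_j})\sigma QX|||+|||\Pi P_{a_j}\sigma QX|||.$$

By Lemma 2.3, the first term is at most $(L/\ell)|||f|||=kt|||f|||$. For the second, use Lemma 2.4 with $Y=\Pi P_{a_j}\sigma QX$. Since $a_j+L\le3k\ell$, this term is at most $10\mu k^2\ell^2|||f|||=10kt|||f|||$. This proves (3.6).

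Say that a matrix function with $n$ columns belongs to $\mathcal V_j$ if all its transposed rows do. Left multiplication by a constant matrix preserves this property. Write $M_j=M_j(\Sigma_j)$, and let $K\in\mathcal V_{j-1}$. Apply (3.6) to the rows of $G_jK$ with $\sigma=1$, and to the rows of $C_jK$ with $\sigma$ the corresponding entry of $\Sigma_j$. Summing squares over the rows gives

$$\operatorname{dist}(M_jK,\mathcal V_j)\le\lambda\big(\|G_j\|+\|H_j\|\|C_j\|\big)|||K|||\le2\Gamma\lambda\,|||K|||, \tag{3.7}$$

where we used $G_j=M_j(0)$. The number of rows does not enter this estimate.

Let $K_0=E$, which belongs to $\mathcal V_0$. Let $K_j$ be the orthogonal projection of $M_jK_{j-1}$ onto $\mathcal V_j$, and put $J_j=M_j\cdots M_1E$. Then

$$J_j-K_j=\sum_{i=1}^jM_j\cdots M_{i+1}(M_iK_{i-1}-K_i).$$

By (3.7) and Definition 3.1,

$$|||J_j-K_j|||\le2\Gamma^2\lambda\sum_{i=0}^{j-1}|||K_i|||.$$

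We have $|||J_j|||\le\Gamma\sqrt{2n}$ and $2k\Gamma^2\lambda\le1/2$. Induction gives $|||K_j|||\le2\Gamma\sqrt{2n}$ for all $j$, and therefore

$$|||J_k-K_k|||\le44\sqrt2\,k^2\Gamma^3t\sqrt n .$$

A transposed row of $U^{k+1}$ has the form $f=U^{-k-1}e$ with $e$ a coordinate vector. Then $U^kf=DQ^\top e\in\mathcal O$, so $f$ is orthogonal to $\mathcal V_k$. Thus $\langle K_k,U^{k+1}\rangle=0$. Since $|||U^{k+1}|||=\sqrt n$, the lemma follows. □

The diagonal factors in the Jacobian of an actual method need not be smooth. We make them smooth by averaging after every round.

**Lemma 3.2.** *Let Method 3.1 have stability constant $\Gamma$ and be applied to (3.4), with $0<\delta\le1$. Then*

$$|\langle x^{(k)},U^mg\rangle|\le66m^2\Gamma^3tn\qquad(m>k). \tag{3.8}$$

*Moreover, $|\mathbb E\operatorname{tr}U^m|\le66m^2tn$ for all $m\ge1$.*

**Proof.** Appending identity rounds does not change $\Gamma$, so we may assume $m=k+1$. Each component of $\varphi_j$ is a uniform limit of continuously differentiable 1-Lipschitz functions, and $\Gamma$ depends only on the matrices. So we may also assume that every $\varphi_j$ is continuously differentiable.

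If $F(d,g)\in\mathbb R^n$ has a bounded continuous Jacobian $F_g$ with respect to $g$, Gaussian integration by parts gives

$$\langle F,U^{k+1}g\rangle=\langle F_g,U^{k+1}\rangle. \tag{3.9}$$

For $F=x^{(k)}$ we have $\|F_g\|\le\sqrt2\,\Gamma$, so the left side of (3.8) is at most $\sqrt2\,\Gamma n$. This proves (3.8) when $44k^2\Gamma^2t>1$. Assume from now on that $44k^2\Gamma^2t\le1$.

Put $p=t^2$, let $\mathcal T_p$ act on $d$ with $g$ fixed, and define

$$\tilde w^{(0)}=w^{(0)},\qquad\tilde w^{(j)}=\mathcal T_p\big[\Phi_j(\tilde w^{(j-1)})\big].$$

We first compare $\tilde w^{(k)}$ with $w^{(k)}$. As a function of $x^{(0)}$, the state $w^{(j)}$ has Lipschitz constant at most $\sqrt2\,\Gamma$. A $p$-noise $\xi$ satisfies $\mathbb E\|d\circ\xi-d\|\le2\sqrt{pn}$. Hence $r_j=\mathcal T_pw^{(j)}-w^{(j)}$ satisfies $\|r_j\|\le3\Gamma t\sqrt n$ everywhere. By (3.2),

$$\tilde w^{(j)}-w^{(j)}=\mathcal T_p\big[M_j(\Sigma'_j)(\tilde w^{(j-1)}-w^{(j-1)})\big]+r_j$$

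with admissible $\Sigma'_j=\Sigma'_j(d,g)$. Unrolling this recursion writes $\tilde w^{(k)}-w^{(k)}$ as a sum of $k$ terms. The $i$th term is an average of vectors $M_k(\cdot)\cdots M_{i+1}(\cdot)\,r_i(d',g)$ with admissible arguments. Therefore

$$\|\tilde w^{(k)}-w^{(k)}\|\le3k\Gamma^2t\sqrt n. \tag{3.10}$$

Next, fix $g$. Let $S_j(d)$ be the Jacobian of $\varphi_j$ at $C_j\tilde w^{(j-1)}(d,g)$, which is an admissible diagonal matrix. With $\zeta_j$ as in Lemma 2.2, the chain rule gives

$$\tilde w^{(k)}_g=\delta\,\mathbb E_\zeta\big[M_k(S_k(d\circ\zeta_k))\cdots M_1(S_1(d\circ\zeta_1))\big]E .$$

Replace $\zeta_j$ by $\zeta_j'\circ\xi_j'$ and average first over the $\xi'_j$. These are independent, and each $M_j$ is affine. We obtain

$$\tilde w^{(k)}_g=\delta\,\mathbb E_{\zeta'}\big[M_k(\Sigma_k)\cdots M_1(\Sigma_1)\big]E,\qquad\Sigma_j(d)=(\mathcal T_qS_j)(d\circ\zeta_j'),$$

where $q=t^4/(2k)$. By Lemma 2.1, the entries of $\Sigma_j$ are $(\sqrt k/t^2)$-smooth. Thus Lemma 3.1 applies for each fixed $g$ and $\zeta'$, and (3.9) yields

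$$|\langle\tilde w^{(k)},U^{k+1}g\rangle|\le63k^2\Gamma^3tn.$$

Together with (3.10), this proves (3.8).

Finally, $\mathbb E\operatorname{tr}U=0$. For $m\ge2$, apply (3.8) with $\delta=1$ to the one-round method $x^{(1)}=x^{(0)}$. It has $\Gamma=1$ and $\langle x^{(1)},U^mg\rangle=\mathbb E\operatorname{tr}U^m$. □

We can now prove the main result.

**Theorem 3.1.** *Let $A$ be given by (3.3), and let $0<\delta\le1/\kappa$. Every instance of Method 3.1 with $k$ rounds and stability constant $\Gamma$, applied to the test problems (3.4), satisfies*

$$|||x^{(k)}-x^*|||\ge(\nu^k-\varepsilon)\,|||x^{(0)}-x^*|||, \tag{3.11}$$

*where*

$$\varepsilon=6400\,\kappa^3k^2\Gamma^3\mu^{1/7}\delta^{-1}+12\kappa^2e^{-1/(4\kappa^2\delta^2)}. \tag{3.12}$$

*Moreover, $|||x^{(0)}-x^*|||\ge\nu\delta\sqrt n/3$ and $|||x^*|||\le2\sqrt n$.*

**Proof.** Write $e_0=|||x^{(0)}-x^*|||$. The map $\Psi$ in (3.5) is a $\nu$-contraction, so

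$$\frac{\|x-\Psi(x)\|}{1+\nu}\le\|x-x^*\|\le\frac{\|x-\Psi(x)\|}{1-\nu}\qquad\text{for all }x. \tag{3.13}$$

Taking $x=d$ gives $\|d-x^*\|\le\delta\|g\|/(1-\nu)$, and hence $|||x^*|||\le2\sqrt n$. For $x=x^{(0)}$, the residual has norm $\nu\||x^{(0)}|-\mathbf 1\|$. We have $|x^{(0)}_i|-1=\delta|g_i|$ whenever $d_ig_i>0$. Therefore

$$e_0\ge\frac{\nu\delta}{1+\nu}\sqrt{n/2}\ge\frac{\nu\delta\sqrt n}3. \tag{3.14}$$

We next replace $x^*$ by its linearization. Put $R=(I-\nu U)^{-1}$ and $\bar x=d+\delta Rg$. Then $\bar x=x^{(0)}+\nu Q(D\bar x-\mathbf 1)$, so

$$\|\bar x-\Psi(\bar x)\|=\nu\,\||\bar x|-D\bar x\|.$$

The $i$th component of $|\bar x|-D\bar x$ is $2\max\{Z_i-1,0\}$, where $Z_i=-\delta d_i(Rg)_i$. Given $d$, the variable $Z_i$ is centred Gaussian with standard deviation at most $\tau=\kappa\delta$. Hence

$$\mathbb E\max\{Z_i-1,0\}^2=\int_0^\infty2u\,\mathbb P(Z_i>1+u)\,du\le\int_0^\infty u\,e^{-(1+u^2)/(2\tau^2)}du=\tau^2e^{-1/(2\tau^2)}.$$

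By (3.13) and (3.14),

$$|||\bar x-x^*|||\le\frac{2\nu\tau}{1-\nu}e^{-1/(4\tau^2)}\sqrt n\le6\kappa^2e^{-1/(4\tau^2)}e_0. \tag{3.15}$$

Now put $z=U^{k+1}Rg$. Since $U$ is orthogonal and $\bar x-x^{(0)}=\delta\nu URg$,

$$|||z|||\ge\frac{\sqrt n}2,\qquad|||\bar x-x^{(0)}|||=\delta\nu\,|||z|||.$$

The Neumann series for $R$ gives

$$\bar x=d+\delta\sum_{j=0}^k\nu^jU^jg+\delta\nu^{k+1}z,\qquad z=\sum_{m>k}\nu^{m-k-1}U^mg .$$

As $\langle d,z\rangle=0$, it follows that

$$\langle\bar x-x^{(k)},z\rangle=\delta\nu^{k+1}|||z|||^2+\sum_{m>k}\nu^{m-k-1}\Big(\delta\sum_{j=0}^k\nu^j\,\mathbb E\operatorname{tr}U^{m-j}-\langle x^{(k)},U^mg\rangle\Big).$$

By Lemma 3.2 and $\delta\le1-\nu$, the expression in parentheses has modulus at most $132m^2\Gamma^3tn$. Also,

$$\sum_{m>k}\nu^{m-k-1}m^2\le4k^2\sum_{i\ge0}(i+1)^2\nu^i\le\frac{8k^2}{(1-\nu)^3}.$$

Dividing by $|||z|||$ and using the Cauchy–Schwarz inequality, we get

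$$|||\bar x-x^{(k)}|||\ge\nu^k\,|||\bar x-x^{(0)}|||-\frac{2112\,k^2\Gamma^3t\sqrt n}{(1-\nu)^3}.$$

By (3.14), the last term is at most $6400\kappa^3k^2\Gamma^3t\delta^{-1}e_0$. Replacing $\bar x$ by $x^*$ on both sides costs at most twice the bound (3.15). This proves (3.11). □

A method may ignore $x^{(0)}$, so the theorem also covers methods started from zero. Their relative error $|||x^{(k)}-x^*|||/|||x^*|||$ is at least $(\nu^k-\varepsilon)\nu\delta/6$.

For the rest of the paper, let $n\ge2$ and let $Q$ be the Hartley matrix

$$Q_{il}=n^{-1/2}\big(\cos(2\pi il/n)+\sin(2\pi il/n)\big),\qquad 0\le i,l<n .$$

It is symmetric and orthogonal, with $\mu\le\sqrt{2/n}$. For a given matrix and method, let $\mathrm{ERR}$ be the least $\rho$ such that $\|x^{(k)}-x^*\|\le\rho\|x^{(0)}-x^*\|$ for all $x^{(0)}$ and $b$. Put $\mathrm{ERR}=\infty$ if there is no such $\rho$.

**Corollary 3.1.** *There is an absolute constant $C$ such that, for $A=\nu^{-1}Q$, every $k$-round method with stability constant $\Gamma$ satisfies*

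$$\mathrm{ERR}\ge\nu^k-C\kappa^4k^2\Gamma^3n^{-1/16}. \tag{3.16}$$

*In particular, let $0<\eta<1/2$, $n\ge(C\kappa^6\eta^{-3})^{32}$ and $\Gamma\le n^{1/96}$. Then $\mathrm{ERR}\le\eta$ requires $k\ge\ln(1/(2\eta))/\ln(1/\nu)$.*

**Proof.** Take $\delta=1/(2\kappa\sqrt{\ln n})$. The exponential in (3.12) equals $1/n$, and $n^{-1/14}\sqrt{\ln n}=O(n^{-1/16})$. Thus $\varepsilon\le C\kappa^4k^2\Gamma^3n^{-1/16}$, which gives (3.16).

If $\nu^k>2\eta$, then $k\le\kappa\ln(1/\eta)\le\kappa/\eta$. The subtracted term in (3.16) is then at most $C\kappa^6\eta^{-2}n^{-1/32}\le\eta$, so $\mathrm{ERR}>\eta$. □

For comparison, the Picard iteration reaches $\mathrm{ERR}\le\eta$ in $\lceil\ln(1/\eta)/\ln(1/\nu)\rceil$ rounds.

The next corollary concerns the idea behind (1.3), that of rewriting the AVE as a larger system. A better contraction constant can be had only at the price of badly scaled input or output maps.

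**Corollary 3.2.** *Let $0<\hat\nu<\nu<1$. There are $c>0$ and $n_0$, depending only on $\nu$ and $\hat\nu$, with the following property. Let $A=\nu^{-1}Q$ have order $n\ge n_0$. Let $B$ be a square matrix of any order with $\|B\|\le\hat\nu$. Suppose that, for every $b$, the solution of (1.1) is given by*

$$x^*=W_2z,\qquad z=B|z|+W_1b .$$

*Then $\|W_1\|\,\|W_2\|\ge n^c$.*

**Proof.** Multiplying $W_1$ and dividing $W_2$ by the same positive number, we may assume $\|W_1A\|=1$. Then $\Lambda:=\|W_2\|=\|W_1\|\|W_2\|/\nu$.

Start from $z^{(0)}=W_1b$, make $k$ Picard steps on the enlarged system, and return $W_2z^{(k)}$. This is a $k$-round method with stability constant $3\max\{1,\Lambda\}/(1-\hat\nu)$. Its error is at most $\Lambda\hat\nu^k\|A^{-1}b\|/(1-\hat\nu)$. On the test problems, $|||A^{-1}b|||\le3\sqrt n$. With $\delta$ as in the preceding proof, Theorem 3.1 gives

$$\frac{3\Lambda\hat\nu^k}{1-\hat\nu}\ge(\nu^k-\varepsilon)\frac{\nu\delta}3 .$$

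If $\Lambda>n^{1/96}$, we are done. Otherwise take $k=\lceil\ln n/(64\ln(1/\nu))\rceil$. Then $\nu^k\ge\nu n^{-1/64}$ and $\varepsilon=O(n^{-1/32}\ln^2n)$, so $\varepsilon\le\nu^k/2$ for large $n$. Hence $\Lambda$ is at least a positive constant times $(\nu/\hat\nu)^k/\sqrt{\ln n}$. This exceeds a fixed positive power of $n$ when $n$ is large. □

With two-sided spectral information, acceleration is possible, and the theorem determines its extent. For $-1<\alpha<\beta<1$, put

$$\theta=\tanh\frac{\operatorname{artanh}\beta-\operatorname{artanh}\alpha}2,\qquad\gamma=\tanh\frac{\operatorname{artanh}\beta+\operatorname{artanh}\alpha}2,\qquad\varrho=\frac{1+|\gamma|}{1-|\gamma|}.$$

Part (1) below is the optimally scaled modulus method of [7], written for the AVE. Part (2) shows that its factor cannot be improved by stable methods in high dimension.

**Corollary 3.3.** *Assume $\alpha\beta\ne0$. Let $\mathcal S$ be the set of nonsingular symmetric matrices $A$ for which the spectrum of $A^{-1}$ lies in $[\alpha,\beta]$.*

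(1) *For each $A\in\mathcal S$ and $k\ge2$, some $k$-round method has $\mathrm{ERR}\le\varrho\,\theta^{k-2}$ and a stability constant depending only on $\alpha$ and $\beta$.*

(2) *For each $n\ge2$, there is $A\in\mathcal S$ of order $n$ for which every $k$-round method with stability constant $\Gamma$ has*

$$\mathrm{ERR}\ge\varrho^{-1}\theta^{k+2}-C_{\alpha,\beta}\,k^2\Gamma^3n^{-1/16}.$$

**Proof.** Substitute $x=\chi(z):=z+\gamma|z|$. Then $|x|=|z|+\gamma z$ and $\chi^{-1}(x)=(x-\gamma|x|)/(1-\gamma^2)$. The Lipschitz constants of $\chi$ and $\chi^{-1}$ have product $\varrho$. The AVE becomes

$$z=B|z|+(I-\gamma A^{-1})^{-1}A^{-1}b,\qquad B=(I-\gamma A^{-1})^{-1}(A^{-1}-\gamma I). \tag{3.17}$$

The function $u\mapsto(u-\gamma)/(1-\gamma u)$ maps $[\alpha,\beta]$ increasingly onto $[-\theta,\theta]$, so $\|B\|\le\theta$. For (1), apply $\chi^{-1}$, make $k-2$ Picard steps on (3.17), and apply $\chi$.

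For (2), take $A^{-1}=\frac{\alpha+\beta}2I+\frac{\beta-\alpha}2Q$, so that $B=\theta Q$. Precede a $k$-round method for $A$ by the round $(z;c)\mapsto(\chi(z);(I-\gamma A^{-1})c)$, and follow it by $\chi^{-1}$. The result is a $(k+2)$-round method for $\theta^{-1}Q$. Its error ratio is at most $\varrho\,\mathrm{ERR}$, and its stability constant is at most $\Gamma$ times a number depending on $\gamma$. Now apply (3.16) with $\theta$ in place of $\nu$. □

## 4. Examples

A lower bound over all methods cannot be tested by running some of them, so our examples are analytical.

**Example 1.** With $y^{(0)}=|x^{(0)}|$, the $k$th iterate of (1.3) takes $k$ rounds. The contraction estimate in [12, Theorem 3.1] uses only that $|\cdot|$ is nonexpansive, and it holds equally with any admissible $\Sigma$ in its place. Under the hypothesis of that theorem, $\Gamma$ therefore depends only on $\omega$ and $\nu$.

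Now replace $\omega$ in each of the two equations of (1.3) by a matrix. These matrices may change at every step and depend on $A$ in any way. If their norms are at most $K$, then $\Gamma$ is bounded in terms of $K$ and $k$. For $A=\nu^{-1}Q$ and fixed $k$, Corollary 3.1 gives $\liminf_{n\to\infty}\mathrm{ERR}\ge\nu^k$. The scalar choice $\omega=1$ attains this value.

**Example 2.** The matrix $\operatorname{tridiag}(-1,4,-1)$ used in [12] belongs to the class $\mathcal S$ with $\alpha=1/6$ and $\beta=1/2$. The worst-case Picard factor on this class is $1/2$. The optimal factor, in the sense of Corollary 3.3, is

$$\theta=\frac{\sqrt{15}-\sqrt7}{\sqrt{15}+\sqrt7}\approx0.188 .$$

Taking $\beta=\nu$ and letting $\alpha\downarrow0$ gives the factor $\nu/(1+\sqrt{1-\nu^2})$ for symmetric positive definite matrices with $\|A^{-1}\|\le\nu$. As $\nu\to1$, the number of rounds per digit is thus of order $(1-\nu)^{-1/2}$ for positive definite matrices. For symmetric indefinite matrices it is of order $(1-\nu)^{-1}$. Both statements refer to stable methods in the high-dimensional worst case.

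**Example 3.** Fix $k\ge1$. Define $f_0(s)=s$ and $f_{j+1}(s)=s+\frac12Q(|f_j(s)|-\mathbf 1)$. The map $f_{k+1}$ is 2-Lipschitz. It is a network with $k+1$ hidden layers of width $2n$, absolute value and identity activations, and weight matrices of norm at most $2$.

Let $N$ be any feedforward network with $k$ hidden layers, arbitrary widths and biases, and componentwise 1-Lipschitz activations. Assume that the product of the spectral norms of its weight matrices is at most $n^{1/48}$. Rescale the layers and activations so that every weight matrix but the last has norm at most one. Then $N$ is an instance of Method 3.1 with $\Gamma=n^{1/48}$.

Take $\nu=1/2$. Choose $\delta=\delta(k)\le1/4$ so that the second term of (3.12) is at most $2^{-k-3}$. The first term tends to zero as $n\to\infty$, so $\varepsilon\le2^{-k-2}$ for large $n$. On the input $s=d+\delta g$, the vector $f_{k+1}(s)$ is the $(k+1)$st Picard iterate, and $|||f_{k+1}(s)|||\le2\sqrt n$. Theorem 3.1 gives

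$$|||N(s)-f_{k+1}(s)|||\ge(2^{-k}-\varepsilon-2^{-k-1})\,|||s-x^*|||\ge\frac{2^{-k}\delta}{48}\,|||f_{k+1}(s)|||.$$

The relative error is bounded below by a constant depending only on $k$. Under this bound on the norms, no increase in width replaces one hidden layer.

**Example 4.** The dependence on $\Gamma$ cannot be removed. The map $b\mapsto x^*$ is continuous and piecewise linear, so each of its components is computed by a ReLU network [2]. By [5], every ReLU network is simulated exactly by one with two hidden layers. Since $\max\{u,0\}=(u+|u|)/2$, some instance of Method 3.1 with $k=2$ and $\varphi_j=|\cdot|$ has $\mathrm{ERR}=0$. For $A=\nu^{-1}Q$, (3.16) shows that every such instance has $\Gamma\ge c_\nu n^{1/48}$ with $c_\nu>0$.

## 5. Concluding remarks

We have answered the optimal parameter question for the AVE in the high-dimensional worst case, for all stable methods whose coefficients are fixed in advance. Given only $\|A^{-1}\|\le\nu$, the best error ratio after $k$ rounds is asymptotically $\nu^k$, whatever matrix parameters and auxiliary variables are used. For symmetric matrices with two-sided spectral bounds, the best factor per round is that of the modulus method with one scalar parameter.

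The constants are large and we have not optimized the exponent $1/16$, so the bounds say little at practical dimensions. They also do not exclude faster methods for particular matrices. It remains open how fast $\Gamma$ must grow with $n$ before acceleration becomes possible. It is also open whether a comparable bound holds for the total number of scalar absolute values, which would cover componentwise Gauss–Seidel sweeps.
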